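# When Does Adversarial Robustness Force a Predictor to Be Low-Dimensional?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every attack norm we determine, up to constant factors, the attack radius at which the following intuition becomes true:

> *A robust predictor is no more accurate than the best predictor that looks at a few linear features.*

The answer is given by the Bernstein widths $b_1\ge b_2\ge\cdots$ of the norm relative to the data. Suppose the data are strongly log-concave and the radius is large compared with $b_j$. Then the adversarial risk of every predictor is, up to a factor close to one, at least the standard risk of the best function of $\mathrm{poly}(j)$ linear features. This holds in every dimension and for all labels. If the density is also log-smooth and the radius is small compared with $b_{\mathrm{poly}(m)}$, there are regression and classification problems in which a robust predictor is far better than every function of $m$ features. The degrees of the polynomials depend only on the ratio of the relevant width to $b_1$. The underlying analytic result characterizes the norms for which a junta theorem of Friedgut's type holds.

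## 1 Introduction

Let $X\in\mathbb R^d$ be a random data point with label $Y$. An adversary who may move $X$ by at most $\epsilon$ in a norm $\|\cdot\|$ turns the standard risk $R(f)=\mathbb E\,\ell(f(X),Y)$ of a predictor $f$ into the adversarial risk
$$R_\epsilon(f)=\mathbb E\sup_{\|\Delta\|\le\epsilon}\ell(f(X+\Delta),Y).$$
We seek lower bounds on $R_\epsilon(f)$ that hold for all predictors, even when the distribution is known.

Bahmani [Bah24] traced one such bound to a constant of Poincaré type. In his regression example, with data covariance $\Sigma$, this constant is controlled by
$$\lambda_*=\sup_{\theta\ne0}\frac{\theta^{\mathsf T}\Sigma\theta}{\|\theta\|_*^2},$$
where $\|\cdot\|_*$ is the dual norm. A Poincaré inequality says that a function with a small gradient is nearly constant. For Gaussian data it implies that nothing is much better than a constant predictor once $\epsilon\gg\sqrt{\lambda_*}$.

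The attacks of interest are usually far smaller than this, and then the Poincaré constant says little. For standard Gaussian data, $\lambda_*=1$ for the $\ell_2$ norm, the $\ell_\infty$ norm and the spectral norm alike.[^1] In each case one learns only that a fraction of order $\epsilon^2$ of the variance is lost.

This paper studies a second obstruction, which acts below the Poincaré radius. For some norms, robustness confines every predictor to a number of linear features that does not grow with the dimension, and whatever else the data say about the label is lost. For other norms there is no such confinement. We find the quantity that separates the two cases and the radius at which the transition occurs.

[^1]: For $\ell_\infty$, the value $1/d$ given in [Bah24] is the infimum of the ratio, attained at dense directions. The supremum is $1$.

### Related Work

Trade-offs between accuracy and robustness have been computed in detail for linear regression [JSH20] and Gaussian mixtures [DHHR23]. General lower bounds have been derived from concentration of measure [MDM19] and from Poincaré-type inequalities [Bah24]. The idea that robustness costs accuracy by forbidding the use of many weak features is due to [TSE+19, IST+19], where it is demonstrated in specific models.

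Mousavi-Hosseini, Javanmard and Erdogdu [MJE24] assume that the label depends on a low-dimensional projection, which is independent of the remaining directions. They show that this projection suffices against $\ell_2$ attacks, and they ask about low-dimensional representations for other attacks. We assume nothing about the label. Lange, Marcussen and Vasilyan [LMV26] learn general $\ell_2$-robust classifiers for Gaussian data by using low polynomial degree, which is a different kind of structure from low dimension.

The closest mathematical results are junta theorems. Friedgut [Fri98] showed that a Boolean function of bounded total influence is close to a function of boundedly many coordinates. Austin [Aus16] proved the analogue for $\ell_\infty$-Lipschitz functions on continuous product spaces, including Gaussian space; see also [KMS12, Bou17]. These arguments apply hypercontractivity to each partial derivative, so they need a norm that is tied to a coordinate system.

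De, Nadimpalli, O'Donnell and Servedio [DNOS26] and Nadimpalli [Nad26] approximate an arbitrary norm on Gaussian space by a function of boundedly many directions. Their error is a small fraction of $\mathbb E\|X\|$. This scale is too coarse for our purpose: when $\mathbb E\|X\|\gg\sqrt{\lambda_*}$, a constant already approximates every 1-Lipschitz function to that accuracy. We need an error that is a small fraction of $\sqrt{\lambda_*}$, the size of the fluctuations. At that scale a junta theorem is false for many norms, and the problem is to say for which.

The features we use are leading eigenvectors of $\mathbb E\,\nabla f\nabla f^{\mathsf T}$, as in the active subspace method [CDW14, ZCPM20]. The usual error bound for that method is the sum of the discarded eigenvalues. Our bound does not require this sum to be small.

### Contributions and Remarks

We introduce a Poincaré constant of order $m$, in which constants are replaced by functions of $m$ linear features. Theorem 1 shows that these constants and the Bernstein widths agree up to constant factors and a polynomial change of index. The first width is $\sqrt{\lambda_*}$, so Bahmani's parameter is the first term of the sequence. Propositions 3 and 4 convert the theorem into trade-offs for regression and classification, each with a converse, and Corollary 5 states the resulting necessary and sufficient condition.

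The main new step is Proposition 8. It shows that if the widths are small, a gradient that is spread over many directions cannot be predicted from a noisy copy of the data. It plays the role that coordinatewise hypercontractivity has in Friedgut's argument. The proof uses Eldan's stochastic localization [Eld13], in the form described in [EM22]. Following a spectral function of a matrix along this process is a known technique (see, e.g., [Gua24]), which we apply to the second moment of the gradient. We also use the duality argument behind the $H^{-1}$ inequality of Barthe and Klartag [BK20].

The results have two limitations. They require strong log-concavity, and the exponent $K(\delta)$ below is very large. Section 3 shows that this exponent cannot be bounded, but we have not tried to find its true growth.

## 2 Problem Setup and the Main Result

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $P_S$ for the orthogonal projection onto a subspace $S$. The letters $C,c$ denote positive absolute constants. Predictors are arbitrary Borel functions.

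The vector $X$ has a density $e^{-V}$ with $V$ smooth, and for some positive definite $\Sigma$,
$$\nabla^2V\succeq\Sigma^{-1}.\tag{A}$$
For the converse statements we also assume, for some $L\ge1$,
$$\nabla^2V\preceq L\Sigma^{-1}.\tag{B}$$
A Gaussian with covariance $\Sigma$ satisfies both with $L=1$.

The *Bernstein widths* of the attack norm relative to the data are
$$b_j=\max_{\dim H=j}\ \min_{x\in H,\,|x|=1}\|\Sigma^{1/2}x\|,$$
with $b_j=0$ for $j>d$. They are nonincreasing, and $b_1^2=\lambda_*$. The inequality $b_j\le\epsilon$ says that every $j$-dimensional subspace contains an admissible perturbation of unit Mahalanobis length.

The distance from $f$ to the functions of $m$ linear features is
$$d_m(f)=\inf_{\dim S\le m}\big\|f(X)-\mathbb E[f(X)\mid P_SX]\big\|_{L^2}.$$
The *Poincaré constant of order $m$* is
$$\kappa_m=\sup\big\{d_m(f):\ f\text{ Lipschitz},\ \mathbb E\|\nabla f(X)\|_*^2\le1\big\}.$$

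**Theorem 1.** *There is a function $K(\delta)\le\exp(C\delta^{-8})$ such that the following hold for every norm, every $\delta\in(0,1]$ and all integers $j,m\ge1$.*

*(a) Assume (A). If $b_j\le\delta b_1$ and $m\ge(2j)^{K(\delta)}$, then*
$$\kappa_m\le C\delta b_1 .$$
*Moreover, the subspace $S$ can be chosen so that*
$$b_1\|\theta\|_*\le\sqrt{m\,\theta^{\mathsf T}\Sigma\theta}\qquad\text{for all }\theta\in S.\tag{1}$$

*(b) Assume (A) and (B). If $b_j\ge\delta b_1$ and $j\ge(2Lm)^{K(\delta)}$, then there is a convex function $f$, 1-Lipschitz for $\|\cdot\|$, such that*
$$\kappa_m\ge d_m(f)\ge c\,\delta b_1/L .$$

Condition (1) says that the features are themselves robust at a radius that does not depend on $d$. Part (a) is proved in Section 4 and part (b) in Section 5.

To pass from gradients to adversarial risk we average over the radius, as in the usual proof of the co-area inequality [BH97].

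**Lemma 2.** *Let $f$ be bounded, and let $\overline f(x)$ and $\underline f(x)$ be its supremum and infimum over the $\epsilon$-ball at $x$. For $0<r<\epsilon$ there is a Lipschitz function $g$ with $\underline f\le g\le\overline f$ and $\|\nabla g\|_*\le(\overline f-\underline f)/(2r)$ almost everywhere.*

*Proof.* Let $M_s(x)=\sup_{\|\Delta\|\le s}f(x+\Delta)$ and $u=r^{-1}\int_0^rM_s\,ds$. If $\|x'-x\|=h$, then $M_s(x')\le M_{s+h}(x)$, and so
$$u(x')-u(x)\le\frac hr\big(M_{r+h}(x)-f(x)\big).$$
Thus $u$ is Lipschitz and $\|\nabla u\|_*\le(\overline f-f)/r$. The same construction with infima gives $v$ with $\|\nabla v\|_*\le(f-\underline f)/r$. Take $g=(u+v)/2$. ∎

Let $R_\star$ be the optimal standard risk. Let $R_\star^{(m)}$ be the infimum of the standard risk over all functions of at most $m$ linear features.

**Proposition 3 (regression).** *Let $\ell(u,v)=(u-v)^2$.*

*(i) For every $Y\in L^2$ and every predictor $f$,*
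$$R_\epsilon(f)-R_\star\ \ge\ (1+\kappa_m/\epsilon)^{-2}\,\big(R_\star^{(m)}-R_\star\big).$$

*(ii) Under the hypotheses of Theorem 1(b), there is an $f$ such that for $Y=f(X)$ we have $R_\star^{(m)}>0$ and*
$$R_\epsilon(f)\le\Big(\frac{CL\epsilon}{\delta b_1}\Big)^2R_\star^{(m)}.$$

*Proof.* Let $f_\star(x)=\mathbb E[Y\mid X=x]$, so that $R_\star^{(m)}-R_\star=d_m(f_\star)^2$. Put $a(x)=\sup_{\|\Delta\|\le\epsilon}|f(x+\Delta)-f_\star(x)|$. Moving the supremum outside the conditional expectation given $X$ shows that $R_\epsilon(f)-R_\star\ge\mathbb E\,a(X)^2$.

Clip $f$ and $f_\star$ to $[-N,N]$, which does not increase $a$, and apply Lemma 2 to the clipped $f$. The resulting $g$ is within $a$ of the clipped target $f_\star^N$, and $\|\nabla g\|_*\le a/r$. Hence $d_m(f_\star^N)\le(1+\kappa_m/r)\|a\|_{L^2}$. Letting $N\to\infty$ and $r\uparrow\epsilon$ proves (i).

For (ii), the function in Theorem 1(b) has $R_\epsilon(f)\le\epsilon^2$ and $R_\star^{(m)}=d_m(f)^2$. ∎

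**Proposition 4 (classification).** *Let $\ell$ be the 0/1 loss.*

*(i) For every label $Y\in\{1,\dots,k\}$ and every classifier $f$,*
$$R_\epsilon(f)\ \ge\ (1+2\kappa_m^2/\epsilon^2)^{-1}\,R_\star^{(km)}.$$

*(ii) Under the hypotheses of Theorem 1(b), for every $\epsilon>0$ there is a binary classifier $f$ such that for $Y=f(X)$ we have $R_\star^{(m)}>0$ and*
$$R_\epsilon(f)\le\frac{CL^3\epsilon}{\delta b_1}\,R_\star^{(m)}.$$

*Proof.* As in [Bah24], let $\mathcal C_i$ be the $\epsilon$-core of class $i$, the set of points on whose $\epsilon$-ball $f$ equals $i$. Then $R_\epsilon(f)=\mathbb P(X\notin\mathcal C_Y)$. Put $\varphi_i=(1-\operatorname{dist}(\cdot,\mathcal C_i)/\epsilon)_+$, with distance measured in $\|\cdot\|$.

Since $f=i$ wherever $\varphi_i>0$, the sets $\{0<\varphi_i<1\}$ are disjoint and meet no core. Therefore $\sum_i\mathbb E\|\nabla\varphi_i\|_*^2\le R_\epsilon(f)/\epsilon^2$. Choose $m$ features for each $\varphi_i$, and let $\hat\varphi$ be the conditional expectation of $\varphi=(\varphi_i)_i$ given all $km$ of them. Up to an arbitrarily small error, $\mathbb E|\varphi-\hat\varphi|^2\le\kappa_m^2R_\epsilon(f)/\epsilon^2$.

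If $X\in\mathcal C_Y$, then $\varphi(X)$ is the $Y$th basis vector, and $\arg\max_i\hat\varphi_i$ can be wrong only if $|\varphi-\hat\varphi|^2\ge1/2$. Markov's inequality gives (i). Part (ii) is proved at the end of Section 5. ∎

Now consider any family of distributions and norms, in varying dimensions, that satisfy (A) and (B) with a common $L$. Scale the norms so that $b_1=1$. With suprema taken over the family, put
$$b_\infty=\lim_{j\to\infty}\sup b_j,\qquad\kappa_\infty=\lim_{m\to\infty}\sup\kappa_m .$$
For $\eta\in(0,1/2]$, say that the family *collapses at $(\epsilon,\eta)$* if there is a single $m$ such that
$$R_\epsilon(f)\ge(1-\eta)\,R_\star^{(m)}$$
for every member of the family, every label and every predictor.

**Corollary 5.** *We have $c\,b_\infty/L\le\kappa_\infty\le C\,b_\infty$. Both in least squares regression and in binary classification, the family collapses at $(\epsilon,\eta)$ if $\epsilon>Cb_\infty/\eta$, and it does not if $\epsilon<c\,b_\infty/L^3$. In particular, it collapses at every positive radius if and only if $b_\infty=0$.*

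*Proof.* Theorem 1(a) applies, with one $j$ for the whole family, for $\delta=1$ and for every $\delta\in(b_\infty,1)$. If $b_\infty>0$, then for every $m$ Theorem 1(b) applies to some member with $\delta=b_\infty/2$. Now use Propositions 3 and 4. ∎

In Banach space terms, $b_\infty=0$ says that the maps $\Sigma^{1/2}:\ell_2^d\to(\mathbb R^d,\|\cdot\|)$ are uniformly finitely strictly singular.

## 3 The Threshold for Common Attack Norms

**Euclidean attacks.** By the Courant–Fischer formula, $b_j^2$ is the $j$th eigenvalue of $\Sigma$. The number of widths above $\epsilon$ is then the number of principal components whose spread exceeds the attack. Theorem 1 identifies what replaces this count for other norms.

**Filtered $\ell_p$ attacks with $p>2$.** Let $\|x\|=\|Wx\|_p$ for an injective matrix $W$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $W\Sigma^{1/2}$. Then
$$b_{i+j-1}\le s_i\,j^{1/p-1/2}.$$
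Indeed, a subspace of dimension $i+j-1$ contains one of dimension $j$ on which $|W\Sigma^{1/2}x|\le s_i|x|$. Intersect the image of the latter with the unit cube, and take a vertex $z$. At least $j$ coordinates of $z$ have modulus one, so $\|z\|_p\le\|z\|_\infty^{1-2/p}|z|^{2/p}\le j^{1/p-1/2}|z|$.

Thus, with $b_1=1$, collapse occurs at every radius as soon as some fixed singular value stays bounded. The features may be correlated and the filters may be redundant.

**$\ell_p$ attacks with $p\le2$.** For $\Sigma=I$ we have $b_1=d^{1/p-1/2}$, and Kashin's theorem [Kas77] gives $b_{\lfloor d/2\rfloor}\ge c\,b_1$. Collapse does not occur below the order of the Poincaré radius.

**Two norms on matrices.** Let $X$ be an $n\times n$ standard Gaussian matrix. The entrywise $\ell_4$ norm and the spectral norm both have $\lambda_*=1$ and $\mathbb E\|X\|\asymp\sqrt n$. The first has $b_j\le j^{-1/4}$. The second is Euclidean on the matrices supported on one row, so it has $b_n=1$. The two norms lie on opposite sides of Corollary 5. Hence the dimension, the Poincaré constant and the mean norm together do not determine the answer.

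**The cost in accuracy.** Let $X$ be standard Gaussian and $Y=f_\star(X)$, with $f_\star$ Lipschitz and $\operatorname{Var}Y=1$. The Gaussian Poincaré inequality gives
$$R_\star^{(m)}\ge1-m\,\|\mathbb E\nabla f_\star\nabla f_\star^{\mathsf T}\|_{\rm op}.$$
Suppose that this operator norm tends to zero with the dimension, so that no single direction matters, and that $b_\infty=0$. Then $\inf_fR_\epsilon(f)\to1$ for every fixed $\epsilon>0$. The labels are noiseless, yet asymptotically no predictor beats a constant.

**The exponent must grow.** Take the $\ell_\infty$ norm, standard Gaussian data in dimension $d=8m$, and $f(x)=\max_ix_i$. Given $P_SX$ with $\dim S\le m$, all but $2m$ coordinates have conditional variance at least $1/2$. Their maximum equals $f$ with probability at least $3/4$. By Nazarov's inequality [CCK17] its conditional density is at most $C\sqrt{\log d}$. Hence $\kappa_m\ge c/\sqrt{\log(8m)}$. Since $b_j\le j^{-1/2}$, the function $K(\delta)$ cannot be replaced by a constant.

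## 4 Small Widths Are Sufficient for Collapse

Replace $X$ by $\Sigma^{-1/2}(X-\mathbb EX)$ and the norm by $\|\Sigma^{1/2}\cdot\|/b_1$. In this section and the next we therefore have
$$\Sigma=I,\qquad\mathbb EX=0,\qquad b_1=1,\qquad\|x\|\le|x|\le\|x\|_* .$$
The letters $Z,Z'$ denote standard Gaussian vectors independent of everything else.

A random vector $U$ is *$\alpha$-strongly log-concave* if the Hessian of its potential is at least $\alpha I$. We use the following facts about such vectors.

- **(F1)** $U$ is an $\alpha^{-1/2}$-Lipschitz image of $Z$ [Caf00]. Hence $\operatorname{Var}h\le\alpha^{-1}\mathbb E|\nabla h|^2$ and $\operatorname{Ent}h^2\le2\alpha^{-1}\mathbb E|\nabla h|^2$. If $|\nabla h|\le1$, then also $\mathbb P(h>\mathbb Eh+u)\le e^{-\alpha u^2/2}$.
- **(F2)** $\mathbb E\,h(U-\mathbb EU)\le\mathbb E\,h(Z/\sqrt\alpha)$ for convex $h$ [Har04].
- **(F3)** Marginals of $U$ are $\alpha$-strongly log-concave, and $U+\sqrt sZ$ is $(\alpha^{-1}+s)^{-1}$-strongly log-concave [BL76].
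- **(F4)** By Bayes' rule, conditioning on $U+M^{-1/2}Z$ adds $M$ to the Hessian of the potential.

The widths enter the proof of Theorem 1(a) only through the next lemma.

**Lemma 6.** *For every $d\times n$ matrix $A$ and every $j$,*
$$\mathbb E\|AZ\|\le b_j\|A\|_F+2\sqrt j\,\|A\|_{\rm op}.$$

*Proof.* Let $\Gamma$ be an $n\times j$ standard Gaussian matrix. The Gordon–Chevet inequalities [Gor85] state that a seminorm $N\le\sigma|\cdot|$ on $\mathbb R^n$ satisfies
$$\mathbb EN(Z)-\sigma\sqrt j\le\mathbb E\min_{|y|=1}N(\Gamma y)\le\mathbb E\max_{|y|=1}N(\Gamma y)\le\mathbb EN(Z)+\sigma\sqrt j .$$
Either $A\Gamma$ has a kernel or its range has dimension $j$. In both cases $\min_{|y|=1}\|A\Gamma y\|\le b_j\max_{|y|=1}|A\Gamma y|$. Take expectations, and apply the lower bound to $\|A\cdot\|$ and the upper bound to $|A\cdot|$. ∎

Given a subspace $S$ and $1\le t\le T$, define the noisy observation
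$$O_t=X+T^{-1/2}P_SZ+t^{-1/2}P_{S^\perp}Z .$$
The next lemma shows that only the part of the gradient that can be predicted from these observations matters.

**Lemma 7.** *Let $T=2^q$ with $q\ge0$ an integer. For every Lipschitz $f$,*
$$\big\|f-\mathbb E[f\mid P_SX]\big\|_{L^2}\le\frac2{\sqrt T}\|\nabla f\|_{L^2}+2\sum_{i=0}^q2^{-i/2}\big\|\mathbb E[P_{S^\perp}\nabla f\mid O_{2^i}]\big\|_{L^2}.$$

*Proof.* Let $\Theta_s=sX+B_s$, where $B$ is an independent Brownian motion. Let $\mathcal G$ be generated by $P_S\Theta_T$, and let $\mathcal G_i$ be generated by $\mathcal G$ and $(P_{S^\perp}\Theta_s)_{s\le2^i}$. The statistic $P_S\Theta_T/T+P_{S^\perp}\Theta_{2^i}/2^i$ is sufficient for $X$ given $\mathcal G_i$, and jointly with $X$ it is distributed as $O_{2^i}$. Since $\mathcal G$ is generated by a noisy copy of $P_SX$, it suffices to bound $\mathbb E\operatorname{Var}(f\mid\mathcal G)$.

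We argue conditionally on $\mathcal G$, so that all expectations and norms are conditional until the last sentence. The vector $X$ then has a potential $W$ with $\nabla^2W\succeq I+TP_S$. Let $\mathcal L=\Delta-\nabla W\cdot\nabla$. The functions $\mathcal L\phi$ with $\phi\in C_c^\infty$ are dense among the centered functions in $L^2$ [CFM04, Lemma 3]. Integrating by parts, we see that the standard deviation of $f$ is the supremum of $\mathbb E\langle\nabla f,\xi\rangle$ over $\xi=\nabla\phi$ with $\mathbb E(\mathcal L\phi)^2\le1$. Bochner's identity $\mathbb E(\mathcal L\phi)^2=\mathbb E(\|D\xi\|_F^2+\xi^{\mathsf T}\nabla^2W\xi)$ gives
$$\mathbb E\big(\|D\xi\|_F^2+|\xi|^2+T|P_S\xi|^2\big)\le1 .$$

Put $\xi_i=\mathbb E[\xi\mid\mathcal G_i]$. Given $\mathcal G_i$, the vector $X$ is $2^i$-strongly log-concave, so $\|\xi-\xi_i\|_{L^2}\le2^{-i/2}$ by (F1). Consequently $\|\xi_i-\xi_{i-1}\|_{L^2}\le2^{-(i-1)/2}$. With $g=P_{S^\perp}\nabla f$ and $g_i=\mathbb E[g\mid\mathcal G_i]$,
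$$\mathbb E\langle\nabla f,\xi\rangle=\mathbb E\langle\nabla f,P_S\xi\rangle+\mathbb E\langle g,\xi-\xi_q\rangle+\mathbb E\langle g_0,\xi_0\rangle+\sum_{i=1}^q\mathbb E\langle g_i,\xi_i-\xi_{i-1}\rangle .$$
The Cauchy–Schwarz inequality gives the conditional form of the claim. Taking $L^2$ norms over $\mathcal G$ finishes the proof. ∎

Put $K_0(\delta)=\lceil\exp(C_0\delta^{-6})\rceil$, where $C_0$ is any sufficiently large absolute constant. The constant $C$ in the next statement does not depend on the choice of $C_0$.

**Proposition 8.** *Let $X$ be 1-strongly log-concave in $\mathbb R^n$, and let $F:\mathbb R^n\to\mathbb R^d$ be bounded and measurable with $\mathbb E\|F(X)\|_*^2\le1$. Let $\delta\in(0,1]$, and suppose that*
$$b_j\le\delta,\qquad m\ge2j,\qquad\dim S\le m,\qquad1\le t\le T\le2\delta^{-2}.$$
*Let $P$ be the spectral projection of $\mathbb EFF^{\mathsf T}$ for the eigenvalues that are at most $m^{-K_0(\delta)}$. Then*
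$$\big\|\mathbb E[PF\mid O_t]\big\|_{L^2}^2\le C\delta^2\log(2t).$$

We reveal $X$ gradually and follow the conditional second moment of a smoothed version of $PF$. Its eigenvalues start out tiny, and the conditional mean can become large only if mass moves to large eigenvalues. We measure this movement with a potential that is spread over many scales. Movement between neighboring scales then has little effect, and movement between distant scales is controlled by Lemma 6.

*Proof.* **Step 1: truncation.** Let $R=\exp(3\delta^{-4})$ and $\mathcal A=\{\|F(X)\|_*>R\}$, so that $\mathbb P(\mathcal A)\le R^{-2}$. Let $w$ be bounded with $\mathbb E\,w(O_T)^2\le1$, and put $h(x)=\mathbb E\,w(x+Z/\sqrt T)$. Then $\mathbb Eh^2\le1$. Also $\nabla h(x)=\sqrt T\,\mathbb E[w(x+Z/\sqrt T)Z]$, so $\mathbb E|\nabla h|^2\le T$.

Apply the entropy inequality $\mathbb E[h^2u]\le\operatorname{Ent}h^2+\mathbb Eh^2\log\mathbb Ee^u$ with $u=\log(R^2)1_{\mathcal A}$. By (F1),
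$$\mathbb E[h^21_{\mathcal A}]\le\frac{2T+\log2}{6\delta^{-4}}\le\delta^2 .$$
Hence $\mathbb E[|F|1_{\mathcal A}\,w(O_T)]=\mathbb E[|F|1_{\mathcal A}h]\le\delta$. By duality, $\|\mathbb E[|F|1_{\mathcal A}\mid O_T]\|_{L^2}\le\delta$. The same bound holds for $O_t$, which is obtained from $O_T$ by adding independent noise.

We may therefore replace $F$ by $F1_{\mathcal A^c}$, keeping the same $P$. From now on $\|F\|_*\le R$, and still $\mathbb E(PF)(PF)^{\mathsf T}\preceq m^{-K_0}I$.

**Step 2: smoothing and localization.** Let $X'=X+Z'/\sqrt{2T}$, which is $\frac12$-strongly log-concave. Put $\bar F(x')=\mathbb E[F\mid X'=x']$ and $G=P\bar F$. The function $G$ is smooth, with bounded derivative $DG=2T\operatorname{Cov}(PF,X\mid X')$. Since $\operatorname{Cov}(X\mid X')\preceq I/(2T)$, we have
$$\|\bar F\|_*\le R,\qquad\mathbb E\|\bar F\|_*^2\le1,\qquad\mathbb EGG^{\mathsf T}\preceq m^{-K_0}I,\qquad\mathbb E\|DG\|_F^2\le2T.\tag{2}$$

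For $-2T\le s\le2t$, observe the process $d\Theta_s=Q_sX'\,ds+dB_s$, where $Q_s=P_S$ for $s<0$ and $Q_s=I$ for $s\ge0$. Write $\mathbb E_s$ for conditional expectation given the observations up to time $s$. By (F4), the conditional law of $X'$ is $\alpha_s$-strongly log-concave, with $\alpha_s=\frac12+\max(s,0)$.

At the final time, the observations amount to seeing $X$ with Gaussian noise of covariance $(2T)^{-1}I+(2TP_S+2tI)^{-1}$. This is at most the noise covariance of $O_t$. It therefore suffices to bound $\mathbb E|\mathbb E_{2t}G|^2$.

The matrix $\rho_s=\mathbb E_sGG^{\mathsf T}$ is a bounded martingale. By the filtering equation,
$$d\rho_s=\sum_i\operatorname{Cov}_s\big(GG^{\mathsf T},(Q_sX')_i\big)\,d\widetilde B_{s,i}$$
for a Brownian motion $\widetilde B$.

**Step 3: the potential.** Let $M=\lceil\delta^{-6}\rceil$, $\tau_1=(mR)^{-2}$ and $\tau_{i+1}=\tau_i^{17}$. Then
$$\max(j,m,R^2,4\delta^{-2})\le1/\tau_i\qquad\text{for all }i,\tag{3}$$
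and $\tau_M\ge m^{-K_0}$ if $C_0$ is large.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(\lambda)=\frac1M\sum_{i=1}^M\chi(\lambda/\tau_i).$$
By (2), $\operatorname{tr}\psi(\rho_{-2T})=0$. We also have $\psi(\lambda)\ge(\lambda-2\tau_1)_+$, and the top eigenvalue of $\rho_s$ is at least $|\mathbb E_sG|^2$. Hence
$$\mathbb E|\mathbb E_{2t}G|^2\le\delta^2+\mathbb E\operatorname{tr}\psi(\rho_{2t})=\delta^2+\int_{-2T}^{2t}\mathbb E\,\mathcal D_s\,ds,\tag{4}$$
where $\mathcal D_s$ is the drift of $\operatorname{tr}\psi(\rho_s)$.

Fix $s$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_s$, and let $G_a$ be the coordinates of $G$ in a corresponding orthonormal basis. For $\lambda_a>0$, the functions $\phi_a=G_a/\sqrt{\lambda_a}$ are orthonormal under $\mathbb E_s$. Put $\Gamma_{ab}=\operatorname{Cov}_s(G_aG_b,X')\in\mathbb R^n$. Itô's formula and the standard formula for the Hessian of a trace function give
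$$\mathcal D_s=\frac12\sum_{a,b}\frac{\psi'(\lambda_a)-\psi'(\lambda_b)}{\lambda_a-\lambda_b}\,|Q_s\Gamma_{ab}|^2,$$
where the quotient means $\psi''(\lambda_a)$ when $\lambda_a=\lambda_b$.

Let $\lambda_a\ge\lambda_b$. The divided difference of $\chi(\cdot/\tau_i)$ vanishes unless $\lambda_a>\tau_i$ and $\lambda_b<2\tau_i$. In that case it is at most $8/\lambda_a$, as one sees by treating $\lambda_a\le4\tau_i$ and $\lambda_a>4\tau_i$ separately. Split the range of $\lambda_b$ at $2\tau_{i+1}$. Since the intervals $[2\tau_{i+1},2\tau_i)$ are disjoint,
$$\mathcal D_s\le\frac8M\,\mathcal I+8\max_{i\le M}\mathcal J_i,\tag{5}$$
where
$$\mathcal I=\sum_{\lambda_a\ge\lambda_b,\ \lambda_a>0}\frac{|\Gamma_{ab}|^2}{\lambda_a},\qquad\mathcal J_i=\sum_{\lambda_a>\tau_i}\ \sum_{\lambda_b<2\tau_{i+1}}\frac{|Q_s\Gamma_{ab}|^2}{\lambda_a}.$$

**Step 4: neighboring scales.** By (F1), realize the conditional law of $X'$ as the law of $\Phi(Z)$, with $\Phi$ being $\sqrt2$-Lipschitz. The Gaussian covariance identity gives $\operatorname{Cov}_s(h,X')=\mathbb E_s[\mathsf K\nabla h]$ for smooth Lipschitz $h$, where
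$$\mathsf K=\int_0^1D\Phi\big(rZ+\sqrt{1-r^2}\,Z''\big)\,dr\ D\Phi(Z)^{\mathsf T},\qquad\|\mathsf K\|_{\rm op}\le2,$$
and $Z''$ is an independent copy of $Z$. Thus $\Gamma_{ab}=\mathbb E_s[G_a\mathsf K\nabla G_b]+\mathbb E_s[G_b\mathsf K\nabla G_a]$.

The second term vanishes if $\lambda_b=0$. Otherwise we use $1/\lambda_a\le1/\lambda_b$ on it. Bessel's inequality then yields
$$\mathcal I\le4\sum_b\sum_{\lambda_a>0}\big|\mathbb E_s[\phi_a\mathsf K\nabla G_b]\big|^2\le16\,\mathbb E_s\|DG\|_F^2 .$$
By (2), the first term of (5) contributes at most $CT^2/M\le C\delta^2$ to (4).

**Step 5: distant scales.** Fix $i$ and write $\tau=\tau_i$. Let $N$ be the number of eigenvalues above $\tau$. We may assume $N\ge1$, and (3) gives $N\le R^2/\tau\le\tau^{-2}$. Let $\phi=(\phi_1,\dots,\phi_N)$, and let $\Pi$ be the spectral projection of $\rho_s$ for the eigenvalues below $2\tau^{17}$. The vector $U=\sqrt{\alpha_s}(X'-\mathbb E_sX')$ is conditionally centered and 1-strongly log-concave.

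For $\theta\in\mathbb R^N$ define
$$A_a=\mathbb E_s[\phi_a\,\Pi G\,U^{\mathsf T}],\qquad A(\theta)=\sum_{a\le N}\theta_aA_a .$$
Then $\mathcal J_i=\alpha_s^{-1}\sum_{a\le N}\|A_aQ_s\|_F^2$.

For unit vectors $u,v$ we have $\mathbb E_s\langle\Pi G,u\rangle^4\le2R^2\tau^{17}\le2\tau^{16}$, and $\mathbb E_s\langle U,v\rangle^4\le3$ by (F2). Hölder's inequality gives
$$\|A(\theta)\|_{\rm op}\le2\tau^4|\theta|.\tag{6}$$
For $s<0$ the projection $Q_s$ has rank at most $m$, so $\mathcal J_i\le8Nm\tau^8\le\delta^{10}$. These times contribute at most $C\delta^2$ to (4).

Now let $s\ge0$. Consider the norm $p(\theta)=\delta\|A(\theta)\|_F+\tau^2|\theta|$ on $\mathbb R^N$, and fix $\theta$ with $p(\theta)=1$. By (F2), Lemma 6, (6) and (3),
$$\mathbb E_s\|A(\theta)U\|\le\delta\|A(\theta)\|_F+4\sqrt j\,\tau^4|\theta|\le1 .$$
By (6), $\|A(\theta)U\|$ is also a $2\tau^2$-Lipschitz function of $U$.

Take a $\frac12$-net of the unit sphere of $p$ with at most $5^N$ points. Let $\Xi$ be the maximum of $(\|A(\theta)U\|-1)_+$ over the net. By (F1) and a union bound, $(\mathbb E_s\Xi^2)^{1/2}\le C\tau^2\sqrt N\le C\tau$. By linearity in $\theta$,
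$$\|A(\theta)U\|\le2(1+\Xi)\,p(\theta)\qquad\text{for all }\theta\text{ simultaneously.}$$
In particular, we may substitute the random vector $\phi$ for $\theta$.

Let $J=\sum_a\|A_a\|_F^2$. Since $\rho_s=P\rho_sP$, the projections $\Pi$ and $P$ commute, and each $A_a$ maps into the range of $\Pi P$. Therefore
$$J=\mathbb E_s\langle\Pi G,A(\phi)U\rangle=\mathbb E_s\langle\bar F,A(\phi)U\rangle\le2\,\mathbb E_s\big[(\|\bar F\|_*+R\,\Xi)\,p(\phi)\big].$$
Orthonormality gives
$$(\mathbb E_sp(\phi)^2)^{1/2}\le\delta\sqrt J+\tau^2\sqrt N\le\delta\sqrt J+\delta^2 .$$
Write $\sigma^2=\mathbb E_s\|\bar F\|_*^2$. As $R\tau\le1$, we obtain $J\le C(1+\sigma)(\delta\sqrt J+\delta^2)$, and so $J\le C(1+\sigma^2)\delta^2$.

This bound is uniform in $i$, and $\mathbb E\sigma^2\le1$. The times $s\ge0$ thus contribute at most $C\delta^2\int_0^{2t}(\frac12+s)^{-1}ds\le C\delta^2\log(2t)$ to (4). ∎

*Proof of Theorem 1(a).* Let $\mathbb E\|\nabla f\|_*^2\le1$ and $\Lambda=\mathbb E\nabla f\nabla f^{\mathsf T}$, so that $\operatorname{tr}\Lambda\le1$. Put $m_0=2j$ and $m_{r+1}=m_r^{K_0(\delta)}$. For some $r<\lceil\delta^{-2}\rceil$, the eigenvalues of $\Lambda$ in $(1/m_{r+1},1/m_r]$ sum to at most $\delta^2$.

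Let $S$ be spanned by the eigenvectors with eigenvalues above $1/m_r$. Then $\dim S\le m_r\le m$, provided that $K(\delta)\ge K_0(\delta)^{1/\delta^2}$. Let $T$ be the power of two in $[\delta^{-2},2\delta^{-2})$. Proposition 8, applied to $F=\nabla f$ with $m_r$ in place of $m$, gives
$$\big\|\mathbb E[P_{S^\perp}\nabla f\mid O_t]\big\|_{L^2}\le\delta+C\delta\sqrt{\log(2t)}\qquad(1\le t\le T).$$
By Lemma 7,
$$\big\|f-\mathbb E[f\mid P_SX]\big\|_{L^2}\le2\delta+C\delta\sum_{i\ge0}2^{-i/2}\sqrt{i+1}\le C\delta .$$

Finally, write $\theta\in S$ as $\Lambda u$ with $u\in S$. Then
$$\|\theta\|_*=\big\|\mathbb E[\langle\nabla f,u\rangle\nabla f]\big\|_*\le(u^{\mathsf T}\Lambda u)^{1/2}\le\sqrt{m_r}\,|\theta|,$$
which is (1) in the normalized coordinates. ∎

## 5 Small Widths Are Necessary for Collapse

A large width provides a subspace $H$ on which the attack norm dominates a multiple of the Euclidean norm. One would like to use $|P_Hx|$ as the robust high-dimensional target. This can fail, because $P_H$ may be badly unbounded in the attack norm. We instead build the target from norming functionals, and use Proposition 8 to control their components outside $H$.

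*Proof of Theorem 1(b).* **Step 1: choosing a scale.** Write $K_0=K_0(\delta)$, and put $n_0=\lfloor2Lm\rfloor$ and $n_{r+1}=n_r^{4K_0}$. We may take $K(\delta)\le\exp(C\delta^{-8})$ large enough that $n_r\le j$ for all $r\le\log_2(1/\delta)+1$.

For these $r$ the widths $b_{n_r}$ lie in $[\delta,1]$, so they cannot drop by more than half at every step. Thus for some $r$,
$$\beta:=b_{n_r}\ge\delta,\qquad n:=n_{r+1},\qquad b_n\ge\beta/2 .$$
By enlarging $C_0$ we may assume that
$$n^{1/8}\ge C_\star L^6m/\delta^2,\tag{7}$$
where the absolute constant $C_\star$ is as large as we need. In particular, $Ln^{1/4}\le\beta\sqrt n/C_\star$. Fix an $n$-dimensional subspace $H$ on which $\|y\|\ge\beta|y|/2$.

**Step 2: a convex function that is large on $H$.** Let $g,g'$ be independent standard Gaussian vectors in $H$, and put $y=(g+g')/\sqrt2$. Choose a measurable $F$ with $\|F(g)\|_*\le1$ and $\langle F(g),g\rangle=\|g\|$. Let $G=\mathbb E[F(g)\mid y]$. Then $\|G\|_*\le1$ and
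$$\mathbb E\langle G,y\rangle=\mathbb E\|g\|/\sqrt2\ge\beta\sqrt n/4 .$$

Apply Proposition 8 to $g$, with $(\beta,n_r,2n_r)$ in place of $(\delta,j,m)$, with $S=\{0\}$ and with $t=T=1$. It gives a projection $P$ such that
$$\operatorname{rank}(I-P)\le(2n_r)^{K_0}\le\sqrt n,\qquad\|PG\|_{L^2}\le C_1\beta .$$

For a large absolute constant $a$, let $\mathcal K=\{v:\|v\|_*\le1,\ |Pv|\le a\beta\}$. We have $\mathbb P(G\notin\mathcal K)\le(C_1/a)^2$, $\mathbb E|(I-P)y|\le n^{1/4}$ and $\mathbb E|y|^4\le3n^2$. Since $0\in\mathcal K$, Hölder's inequality gives
$$\mathbb E\sup_{v\in\mathcal K}\langle Pv,y\rangle\ge\mathbb E\big[\langle PG,y\rangle1_{G\in\mathcal K}\big]\ge\frac{\beta\sqrt n}4-n^{1/4}-C_1\beta(3n^2)^{1/4}\sqrt{C_1/a}\ge\frac{\beta\sqrt n}5 .$$

The set $P_HP\mathcal K$ lies in an $n$-dimensional ball of radius $a\beta$. So there is a set $\mathcal V\subset\mathcal K$ of at most $(1+40a)^n$ points such that $P_HP\mathcal V$ is a $(\beta/20)$-net of $P_HP\mathcal K$. Put
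$$h(x)=\max_{v\in\mathcal V}\langle v,x\rangle .$$
This function is convex and 1-Lipschitz for $\|\cdot\|$, and
$$\mathbb Eh(y)\ge\frac{\beta\sqrt n}5-\frac{\beta\sqrt n}{20}-n^{1/4}\ge\frac{\beta\sqrt n}{10}.$$
On the other hand, (F2) and the usual bound for a maximum of Gaussian variables give
$$\mathbb Eh(X)\le\mathbb Eh(Z)\le n^{1/4}+a\beta\sqrt{2\log|\mathcal V|}\le C_2\beta\sqrt n .$$

**Step 3: a large Laplacian.** Take $y$ independent of $X$, and let $\Psi(s)=\mathbb Eh(X+\sqrt s\,y)$. Jensen's inequality gives $\Psi(s)\ge\sqrt s\,\beta\sqrt n/10$, while $\Psi(0)\le C_2\beta\sqrt n$. By the mean value theorem on $[0,100(C_2+1)^2]$, some $s>0$ has $\Psi'(s)\ge c\beta\sqrt n$.

For this $s$ define $f(x)=\mathbb Eh(x+\sqrt s\,y)-\Psi(s)$. It is convex and 1-Lipschitz for $\|\cdot\|$. It satisfies $\mathbb Ef(X)=0$ and, by (F1), $\mathbb Ef(X)^2\le1$. Let $\Delta_H$ be the Laplacian along $H$, and let $q=e^V\Delta_He^{-V}$. The heat equation and integration by parts give
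$$\mathbb E[f(X)q(X)]=\mathbb E\,\Delta_Hf(X)=2\Psi'(s)\ge c\beta\sqrt n.\tag{8}$$

**Step 4: few features cannot see $q$.** Let $e^{-W}$ be a probability density with $I\preceq\nabla^2W\preceq LI$, and let $A$ be symmetric. Put $\xi=A\nabla W$ and
$$q_{W,A}=e^W\operatorname{tr}(A\nabla^2e^{-W})=\langle\xi,\nabla W\rangle-\operatorname{div}\xi .$$
Integration by parts under $e^{-W}$ gives $\mathbb E\nabla W\nabla W^{\mathsf T}=\mathbb E\nabla^2W\preceq LI$, and also
$$\mathbb E\,q_{W,A}^2=\mathbb E\big[\operatorname{tr}(D\xi\,D\xi)+\xi^{\mathsf T}\nabla^2W\xi\big]\le2L^2\|A\|_F^2 .$$
In particular, $\|q\|_{L^2}\le L\sqrt{2n}$.

Now let $\dim S\le2\sqrt n$, and let $W$ be the potential of $P_SX$ on $S$. Then $\nabla^2W\succeq I$ by (F3), and
$$\nabla^2W=\mathbb E[\nabla_S^2V\mid P_SX]-\operatorname{Cov}(\nabla_SV\mid P_SX)\preceq LI .$$
Let $A=P_SP_HP_S$. For a test function $\phi$ on $S$,
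$$\mathbb E[\phi(P_SX)q]=\mathbb E\operatorname{tr}(A\nabla^2\phi)=\mathbb E[\phi\,q_{W,A}].$$
Hence $\mathbb E[q\mid P_SX]=q_{W,A}$. Since $\|A\|_F^2\le\dim S$, its $L^2$ norm is at most $2Ln^{1/4}$.

Split $f$ in (8) into $\mathbb E[f\mid P_SX]$ and the remainder. This gives
$$c\beta\sqrt n\le L\sqrt{2n}\,\big\|f-\mathbb E[f\mid P_SX]\big\|_{L^2}+2Ln^{1/4}.$$
By (7), it follows that
$$\big\|f-\mathbb E[f\mid P_SX]\big\|_{L^2}\ge c\beta/L\qquad\text{whenever }\dim S\le2\sqrt n.\tag{9}$$
Since $m\le\sqrt n$ and $\beta\ge\delta$, the proof is complete. ∎

*Proof of Proposition 4(ii).* We keep the notation above and threshold $f$. Let $S$ contain the range of $I-P$, with $\dim S\le2\sqrt n$. On each fiber of $P_S$, the function $f$ is $a\beta$-Lipschitz for the Euclidean norm, and the conditional law of $X$ is 1-strongly log-concave. By (F1), the remainder $u=f-\mathbb E[f\mid P_SX]$ satisfies $\|u\|_{L^4}\le C\beta$.

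Hölder's inequality and (9) give $\|u\|_{L^1}\ge\|u\|_{L^2}^3/\|u\|_{L^4}^2\ge c\beta/L^3$. Every function of $P_SX$ is at $L^1$ distance at least $\|u\|_{L^1}/2$ from $f$. Consequently, for $w=c'\beta/L^3$ with $c'$ a small absolute constant,
$$\|f-\hat f\|_{L^1}\ge4w\quad\text{for every function }\hat f\text{ of at most }\sqrt n\text{ linear features.}\tag{10}$$

Let $t_i=t_0+iw$ for $|i|\le N=\lceil w^{-2}\rceil+1$. By averaging over $t_0\in[0,w]$, we can choose $t_0$ so that $\sum_i\mathbb P(|f(X)-t_i|\le\epsilon)\le2\epsilon/w$. Consider the classifiers $f_i=1_{\{f>t_i\}}$, each with its own label $Y=f_i(X)$. Since $f$ is 1-Lipschitz for $\|\cdot\|$,
$$\sum_iR_\epsilon(f_i)\le2\epsilon/w .$$

Let $e_i$ be the value of $R_\star^{(m)}$ for the $i$th label. The staircase $t_{-N}+w\sum_if_i$ differs from $f$ by at most $w+(|f|-1/w)_+$, and so by at most $2w$ in $L^1$. Replace each $f_i$ in the staircase by a nearly optimal classifier that uses $m$ features. The result depends on at most $(2N+1)m\le\sqrt n$ features, by (7).

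Now (10) gives $4w\le2w+w\sum_ie_i$, that is, $\sum_ie_i\ge2$. Hence some $i$ has $e_i>0$ and $R_\epsilon(f_i)\le(\epsilon/w)\,e_i$, as required. ∎
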